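\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}

\title{The Sample Complexity of Groupwise Monotone Bias Bounties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bias bounty, participants submit groups on which a deployed model can be improved, together with the improvements. Globus-Harris, Kearns and Roth showed that about $\log U/\eps^3$ holdout examples suffice to process $U$ adaptive submissions, accept every improvement of size $\eps$, and keep the loss of each accepted group from rising by more than $\eps$, with losses weighted by group mass. This allowance is large enough to erase the improvement for which a group was accepted. We show that reducing it to any $\gamma\in[0,\eps]$, from the time of acceptance onward, takes
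\[
\widetilde\Theta\left(\frac{\log U}{\eps^2}+\frac1{\eps\max\{\gamma,\eps^2\}}\right)
\]
examples. In particular, exact monotonicity is attainable, and its cost is $\widetilde\Theta(\eps^{-3})$. We also show that with $\tO(\log U/\eps^2)$ examples, the excess conditional loss on a submitted group of mass $\mu$ can be held to $\eps/\sqrt\mu$ instead of $\eps/\mu$. Our algorithms are deterministic and apply to every bounded loss.
\end{abstract}

\section{Introduction}

Globus-Harris, Kearns and Roth \cite{GKR} gave a framework in which outside auditors improve a deployed model. An auditor submits a group $g$ and a model $h$. The organizer checks on a holdout set whether $h$ beats the current model on $g$, and if so incorporates $h$ and pays a bounty. Much of the appeal is that helping one group should not come at the expense of another.

Their main theorem delivers this approximately. A submission is accepted when its improvement, multiplied by the mass $\mu(g)$ of its group, is about $\eps$. Later updates may raise the conditional loss of $g$ by $\eps/\mu(g)$. So a group can lose everything it gained, and a group of mass below $\eps$ is promised nothing. One could shrink the allowance to $\gamma$ by running the whole procedure at accuracy $\gamma$. But even one estimate at that accuracy costs $\gamma^{-2}$ examples, so no finite holdout reaches $\gamma=0$ this way.

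We separate the allowance $\gamma$ from the acceptance threshold $\eps$ and determine the holdout size up to logarithmic factors. Our results have the following features.
\begin{itemize}
\item \emph{Exact monotonicity.} With $\tO(\eps^{-2}\log U+\eps^{-3})$ examples, with high probability the population loss of an accepted group never increases again. More generally, $K$ overlapping, adaptively chosen groups can be protected at an additive cost of $\tO(K/\eps^2)$.
\item \emph{A cost linear in $1/\gamma$.} An allowance $\gamma>0$ costs $\tO(1/(\eps\gamma))$, with only logarithmic dependence on $K$. The allowance covers any two published models, so it does not accumulate over updates.
\item \emph{Optimality.} No program, even a randomized and computationally unbounded one, beats the smaller of these two costs by more than logarithmic factors.
\item \emph{Guarantees for small groups.} A variant competes with every submission, and with every earlier model, to within $\eps/\sqrt{\mu(g)}$ on each submitted group $g$. Up to logarithmic factors, this is the width of the usual confidence interval for a single, non-adaptive submission.
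\end{itemize}

\subsection{Limitations and Open Questions}

The results are theoretical, and the constants and logarithmic factors are large. For small $U$, our bound at $\gamma=0$ exceeds that of \cite{GKR} by a polylogarithmic factor. The allowance $\gamma$ applies from the time a group becomes protected; against older models we keep the allowance $\eps$ of \cite{GKR}. We may apply an accepted model $h$ on only part of its group $g$, although the published model stays within $\eps/\mu(g)$ of $h$ there. We do not know whether the guarantee for small groups can be combined with the $\tO(1/(\eps\gamma))$ cost.

\subsection{Related Work}

The analysis in \cite{GKR} counts possible transcripts, following Dwork et al.\ \cite{DFHPRR} and Blum and Hardt \cite{BH}. Its authors remark that adding noise would improve $\eps^{-3}$ to $\eps^{-5/2}$; compare Hardt's leaderboard algorithm \cite{Hardt}.

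The closest technical precedent is the work of Gribelyuk et al.\ \cite{GLL}, who answer $k$ adaptive statistical queries to additive error $\alpha$ with $\tO(\sqrt k/\alpha+1/\alpha^2)$ examples. They use a hierarchy of sample blocks that are reweighted until neighbors agree, with corrections growing rarer toward the top. The holdout of Section~\ref{sec:holdout} has this architecture, for which the credit is theirs. Learning from corrections goes back to private multiplicative weights \cite{HR}. In view of \cite{GLL}, the rate $\eps^{-2}$ at $\gamma=\eps$ is to be expected, and our contribution concerns $\gamma<\eps$ and small groups. For these we need an error that shrinks with the mass of the query, and a budget charged to each point separately. Related ideas appear in the variance-sensitive mechanisms of Feldman and Steinke \cite{FS} and the sparse vector technique of Kaplan, Mansour and Stemmer \cite{KMS}.

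Multi-group learning fixes the classes of groups and models in advance. For finite classes, Tosh and Hsu \cite{TH} obtain the $1/\sqrt{\mu(g)}$ scaling with a randomized predictor. Zhang, Hsu and Balakrishnan \cite{ZHB} obtain error $\tO(n^{-2/5}/\mu(g))$ with decision lists. Okoroafor \cite{Oko} obtains the optimal mass-weighted rate with an optimization oracle. These guarantees concern one final predictor.

Keeping a baseline wherever an improvement cannot be certified is a standard idea in safe policy improvement \cite{PCG,LTT}, and our trimming step applies it to overlapping groups. Bousquet et al.\ \cite{BDK} study monotonicity of the overall risk in the sample size. Our use of a binary tree to stop errors from accumulating is borrowed from private continual counting \cite{DNPR,CSS}.

\section{Preliminaries}

Let $\cD$ be a distribution on $\cX\times\cY$ and let $\ell:\cY\times\cY\to[0,1]$ be a loss. Write $P\phi=\E_{(x,y)\sim\cD}\,\phi(x,y)$. A group is a set $g\subseteq\cX$, and $\mu(g)$ is its probability. For a model $f:\cX\to\cY$, let $L(f)$ be its expected loss and $L(f,g)$ its expected loss conditional on $x\in g$. All sets and functions are measurable.

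\begin{definition}[Gain and Harm]
Let $\Delta_{f,h}(x,y)=\ell(f(x),y)-\ell(h(x),y)$. The \emph{gain} of $h$ over $f$ on $g$ is
\[
G(f,h;g)=P[\one_g\Delta_{f,h}]=\mu(g)\bigl(L(f,g)-L(h,g)\bigr).
\]
The \emph{harm} to $g$ in moving from $f$ to $f'$ is $H_g(f,f')=-G(f,f';g)$.
\end{definition}

Gain is additive over disjoint sets, and harm is additive along a sequence of models. To \emph{apply $h$ on $A$} is to replace $f$ by the model equal to $h$ on $A$ and to $f$ elsewhere. This is the ListUpdate operation of \cite{GKR}. It lowers $L$ by $G(f,h;A)$ and does harm $-G(f,h;A\cap p)$ to a group $p$.

A \emph{bounty program} has an initial model $f_0$ and a private holdout of $n$ independent examples from $\cD$. It receives at most $U$ submissions $(g,h)$ and accepts or rejects each. After the $t$-th acceptance it publishes a model $f_t$. At most $K\ge1$ groups are declared \emph{protected}. A declaration is made between submissions, or just after an acceptance and before the resulting update. If $f_{s_0}$ is then current, the group is protected \emph{from time $s_0$}. Submissions and declarations may depend arbitrarily on $\cD$ and on the program's earlier outputs. The \emph{standard policy} protects exactly the groups of accepted submissions.

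\begin{definition}[Validity]
A run is \emph{$(\eps,\gamma)$-valid} if every submission is processed and the following hold.
\begin{enumerate}
\item[(V1)] Let $(g,h)$ be submitted while $f_t$ is current. If it is rejected, then $G(f_t,h;g)<\eps$. If it is accepted, then $G(f_t,h;g)\ge\eps/2$ and $L(f_{t+1})\le L(f_t)-\eps/2$.
\item[(V2)] If $g$ is among the first $t$ accepted groups, then $H_g(f_s,f_t)\le\eps$ for all $s<t$.
\item[(V3)] If $p$ is protected from time $s_0$, then $H_p(f_s,f_t)\le\gamma$ for all $t>s\ge s_0$.
\end{enumerate}
\end{definition}

By (V1) there are at most $2/\eps$ acceptances, so the standard policy has $K=\lfloor2/\eps\rfloor$. The guarantee proved in \cite{GKR} for MonotoneFalsifyAndUpdate consists of (V1) and (V2), and hence $(\eps,\eps)$-validity under the standard policy, with $n=O(\eps^{-3}\log(U/(\eps\delta)))$ and failure probability $\delta$.

Below, $\tO$ hides factors polylogarithmic in $1/\eps$, $K$ and $1/\delta$, and we read $\eps/0$ as $\infty$.

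\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps,\delta\in(0,1/2]$ and $\gamma\in[0,\eps]$. There is a deterministic bounty program whose run is $(\eps,\gamma)$-valid with probability at least $1-\delta$, using
\[
n=\tO\left(\frac{\log U+\min\{K,\eps/\gamma\}}{\eps^2}\right)
\]
holdout examples.
\end{theorem}

We prove this in Section~\ref{sec:updates}, and give the matching lower bound in Section~\ref{sec:lower}.

\section{A Reusable Holdout with Pointwise Budgets}\label{sec:holdout}

Our programs ask many questions about small sets. Many answers may be positive, but each point is involved in few of them. This section builds a holdout that takes advantage of that.

An \emph{analyst} asks at most $Q$ queries $(q,\theta)$, where $q:\cX\times\cY\to[-1,1]$ and $\theta\in\mathbb R$. Each is answered $\top$ or $\bot$. A query may depend on earlier answers and on randomness independent of the sample. The \emph{load} of a point $z$ is the sum of $|q(z)|$ over the queries answered $\top$. An answer is \emph{$(\eta,\tau)$-accurate} if
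\[
\top\ \Longrightarrow\ Pq>\theta-\eta P|q|-\tau,
\qquad
\bot\ \Longrightarrow\ Pq\le\theta+\eta P|q|+\tau.
\]
Given $\eta,\tau,\delta\in(0,1/2]$, let $R\ge2$ be the least integer with $2^R\ge128R^3/(\eta\tau)$, and put
\[
a=\frac{\eta}{4R},\quad b=\frac{\tau}{8R^2},\quad
M=\Bigl\lceil R^2\Bigl(Q+\frac R{ab}\Bigr)\Bigr\rceil,\quad
\Lambda=\ln\frac{24R^2M}{\delta},\quad
m=\Bigl\lceil\frac{512\Lambda}{ab}\Bigr\rceil.
\]
Note that $2^R\ge4/(ab)$.

\begin{algo}[LocalHoldout$(\eta,\tau)$]
Split $Rm$ examples into $R$ blocks of size $m$, with empirical averages $P_1,\dots,P_R$. Maintain functions $u_1,\dots,u_{R-1}$ on $\cX\times\cY$, initially zero. They define a partition $Z_1,\dots,Z_R$: a point $z$ lies in $Z_j$ for the least $j$ such that $|u_r(z)|\le1/(2R)$ whenever $j\le r<R$. On query $(q,\theta)$:
\begin{enumerate}
\item For $\phi\in\{q,|q|\}$ and $j\le r\le R$, let $v^\phi_{j,r}=\phi\,\one_{Z_j}\prod_{s=r}^{R-1}(1+u_s)$.
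\item For each $\phi$ and $j\le r<R$, in a fixed order, make the \emph{level-$r$ comparison}
\[
\bigl|P_{r+1}v^\phi_{j,r+1}-P_rv^\phi_{j,r}\bigr|\le aP_r|v^\phi_{j,r}|+b.
\]
If it fails, make the \emph{correction} $u_r\leftarrow u_r\pm a\,v^\phi_{j,r+1}$, using the sign of the difference on the left, and return to line 1.
\item Let $e_j=P_jv^q_{j,j}$. Put $\hat e_j=e_j$ if $|e_j|>5Rb$, and $\hat e_j=0$ otherwise. Answer $\top$ if and only if $\sum_j\hat e_j>\theta$.
\end{enumerate}
\end{algo}

To run the algorithm, it suffices to store these functions at the holdout points.

\begin{theorem}\label{thm:holdout}
Suppose that, whatever answers the analyst receives, every load is at most $1/\eta$. Then with probability at least $1-\delta$, every answer of LocalHoldout$(\eta,\tau)$ is $(\eta,\tau)$-accurate. The number of examples is
\[
Rm=O\left(\frac1{\eta\tau}\log^4\frac1{\eta\tau}\,\log\frac{Q}{\eta\tau\delta}\right).
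\]
\end{theorem}

The weights $1+u_r$ make block $r$ imitate block $r+1$. A point whose weight drifts too far is handed to the next block. We bound both the number of corrections and the mass handed on by the information revealed about the two blocks. This information then decays geometrically in $r$, so the last block is almost fresh.

\begin{proof}
Condition on the analyst's randomness.

\emph{Step 1: corrections make progress.} The function $u_r$ changes only where $|u_r|\le1/(2R)$. Hence the set $\{|u_r|>1/(2R)\}$ can only grow. Since $(1-1/(2R))^{-R}\le2$, we have $|v^\phi_{j,r}|\le2$ and $(v^\phi_{j,r+1})^2\le2|v^\phi_{j,r}|$. In particular $|u_r|\le1/(2R)+2a\le1/2$. None of this depends on which comparisons fail.

Let $\Phi_r=P_{r+1}u_r-P_r[u_r+u_r^2/2]$. Because $(1+u_r)v^\phi_{j,r+1}=v^\phi_{j,r}$, a level-$r$ correction raises $\Phi_r$ by
\[
a\bigl|P_{r+1}v^\phi_{j,r+1}-P_rv^\phi_{j,r}\bigr|-\tfrac{a^2}2P_r(v^\phi_{j,r+1})^2\ge ab.
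\]
So the number $k_r$ of level-$r$ corrections made so far satisfies
\begin{equation}\label{eq:progress}
ab\,k_r\le\Phi_r\le1.
\end{equation}
It follows that a run contains at most $M$ comparisons and answers in total.

\emph{Step 2: concentration.} A \emph{history} is a sequence of at most $M$ outcomes, each being pass, $+$ or $-$ for a comparison and $\top$ or $\bot$ for an answer. A history determines the current query and the functions $u_r$, without reference to the sample. Fix $r$ and condition on all blocks except block $r$. Predict the next outcome of any history as follows.
\begin{itemize}
\item For a comparison at level $r-1$ or $r$, predict a pass. For any other comparison, predict the outcome computed from the other blocks.
\item For an answer with $P[|q|\one_{Z_r}]>Rb$, predict $\bot$.
\item For any other answer, predict the result of line 3 with $\hat e_r$ replaced by $0$.
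\end{itemize}
The predictions do not use block $r$. Let $c_r$ be the number of mispredicted outcomes in a history, and let $\xi_r=\Lambda(c_r+1)/m$. A history is specified by its length and by the positions and values of these outcomes. So at most $(2M)^{c+1}$ histories have $c_r=c$.

For a fixed $\phi$ with $|\phi|\le1$ and $\lambda\in(0,1]$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives $Pe^{\pm\lambda\phi}\le\exp(\pm\lambda P\phi+\lambda^2P\phi^2)$. By Markov's inequality, for a fixed history the bound
\begin{equation}\label{eq:conc}
|P_r\phi-P\phi|\le\lambda P\phi^2+\xi_r/\lambda
\end{equation}
fails with probability at most $2e^{-\Lambda(c_r+1)}$. We require \eqref{eq:conc} for $\phi\in\{u_{r-1},u_r\}$ with $\lambda=1/16$ and for $\phi=u_r^2$ with $\lambda=1/4$, when these are defined. If $r=R$, we also require it for all $q\one_{Z_j}$ and $|q|\one_{Z_j}$ with $\lambda=a$. These are at most $3R$ requirements per block and history. The probability that any fails is at most
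\[
R\cdot6R\sum_{c\ge0}(2Me^{-\Lambda})^{c+1}\le\delta.
\]
Assume that none fails. Then $P_ru_r^2\ge\frac34Pu_r^2-4\xi_r$ and $P_{r+1}u_r-P_ru_r\le\frac18Pu_r^2+16(\xi_r+\xi_{r+1})$. Together with \eqref{eq:progress}, these show that throughout the run, for $r<R$,
\begin{equation}\label{eq:energy}
ab\,k_r+\tfrac14Pu_r^2\le18(\xi_r+\xi_{r+1}).
\end{equation}

We now prove by induction over queries that whenever line 3 is reached,
\begin{equation}\label{eq:piece}
\bigl|e_j-P[q\one_{Z_j}]\bigr|\le\eta P[|q|\one_{Z_j}]+3Rb\qquad\text{for every }j.
\end{equation}
Consider the history just before an answer, and assume \eqref{eq:piece} for all earlier answers.

\emph{Step 3: little is revealed about the last block.} If an earlier answer had $P[|q|\one_{Z_r}]\le Rb$, then \eqref{eq:piece} gave $|e_r|\le5Rb$. Thus $\hat e_r=0$ and the prediction was right. So $c_r$ counts only corrections at levels $r-1$ and $r$, and answers $\top$ with $P[|q|\one_{Z_r}]>Rb$.

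For $r=1$, the load bound allows at most $1/(\eta Rb)$ such answers. With \eqref{eq:progress}, this gives $c_1+1\le2/(ab)$. For $r\ge2$, every earlier $Z_r$ lies in the present set $\{|u_{r-1}|>1/(2R)\}$, which has mass at most $4R^2Pu_{r-1}^2$. Integrating the load over this set shows that there are at most $4R^2Pu_{r-1}^2/(\eta Rb)=Pu_{r-1}^2/(ab)$ such answers. Setting $k_R=0$, we obtain
\[
ab\,c_r\le\bigl(ab\,k_{r-1}+Pu_{r-1}^2\bigr)+ab\,k_r.
\]
Put $y_r=c_r+1$ and $y_{R+1}=0$. By \eqref{eq:energy} and $\xi_r\le ab\,y_r/512$,
\[
y_r\le1+\frac{72y_{r-1}+90y_r+18y_{r+1}}{512}\qquad(2\le r\le R).
\]
Let $z_r=2+2^{1-r}y_1$ and $C=\max_{r\le R} y_r/z_r$. If $C>1$, the maximum is attained at some $r\ge2$. Since $z_{r-1}\le2z_r$ and $z_{r+1}\le z_r$, we get $Cz_r\le1+\frac{252}{512}Cz_r$, which contradicts $Cz_r>2$. Hence $y_R\le2+2^{2-R}/(ab)\le3$, and so $\xi_R\le ab$.

\emph{Step 4: accuracy.} Fix $j$, and write $\pi=P[|q|\one_{Z_j}]$ and $x_r=P_r|v^q_{j,r}|$. By \eqref{eq:conc} and Step 3,
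\[
\bigl|P_Rv^q_{j,R}-P[q\one_{Z_j}]\bigr|\le a\pi+b,\qquad x_R\le2\pi+b.
\]
The weights are positive, so $|v^q_{j,r}|=v^{|q|}_{j,r}$. The passed comparisons for $|q|$ therefore give $(1-a)x_r\le x_{r+1}+b$, and hence $x_r\le2(x_R+Rb)$. Each passed comparison for $q$ thus has right side at most $4a\pi+3b$. Adding these at most $R-1$ errors to that of block $R$ gives a total of at most $4Ra\pi+3Rb$. This is \eqref{eq:piece}, and the induction is complete.

Rounding changes each $e_j$ by at most $5Rb$. Summing over $j$ gives $|\sum_j\hat e_j-Pq|\le\eta P|q|+8R^2b=\eta P|q|+\tau$.
\end{proof}

\section{Groupwise Monotone Update Algorithms}\label{sec:updates}

Our programs use several instances of LocalHoldout, each with its own part of the holdout and an equal share of $\delta$. For any one instance, the participants and the rest of the program together form an analyst. We check the load and query bounds for arbitrary answers. Everything else is proved on the event that all answers are accurate.

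Both cases of Theorem~\ref{thm:main} use the following outer loop, with different procedures Step. Its \emph{checker} is an instance of LocalHoldout$(\eps/32,\eps/32)$.

\begin{algo}[CheckAndStep]\label{alg:outer}
Maintain a working model $f$, initially $f_0$. To \emph{check} $(g,h)$, ask the checker $(\one_g\Delta_{f,h},7\eps/8)$. Abort if the number of its answers $\top$ exceeds $2/\eps$. For each submission $(g,h)$:
\begin{enumerate}
\item Check it. On $\bot$, reject it and go to the next submission. On $\top$, accept it and call Step$(g,h)$.
\item Check each accepted pair, and each pair consisting of an accepted group and a published model. On any $\top$, call Step on that pair and restart this line.
\item Publish $f$.
\end{enumerate}
\end{algo}

Line 2 follows the repair loop of \cite{GKR}. The checker has load at most $2/\eps+1$ and receives $U+O(\eps^{-3})$ queries, so it needs $\tO((1+\log U)/\eps^2)$ examples. Its answer $\bot$ implies a gain below $\eps$, and its answer $\top$ implies a gain above $3\eps/4$.

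Suppose that Step lowers $L(f)$ by at least $\eps/2$ whenever it is given a pair of gain at least $3\eps/4$. After $\lfloor2/\eps\rfloor$ calls we would have $L(f)<\eps/2$, so no further $\top$ could occur. Thus the program does not abort, and (V1) and (V2) hold. It remains to design a Step with this property that also ensures (V3).

\subsection{Exact Monotonicity}\label{sec:exact}

We withhold the update from every protected group that we cannot show to benefit. The sets removed in this way are disjoint, which limits both the lost gain and the load. The procedure takes a \emph{margin} $w:\cX\to[0,1/2]$, which will be needed in Section~\ref{sec:slack}. It uses a \emph{guard}, an instance of LocalHoldout$(\eta,\tau)$ with $\eta\le1/4$.

\begin{algo}[Trim$(f,h,A,w)$]
We are given a list of sets, each marked \emph{strict} or \emph{lenient}. For each $p$ on the list, ask the guard
\[
q=\tfrac12\one_{A\cap p}\,(2\eta+w-\Delta_{f,h}),
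\]
with $\theta=-\tau$ if $p$ is strict and $\theta=\tau$ if $p$ is lenient. On $\top$, replace $A$ by $A\setminus p$, delete $p$ from the list, and restart the scan. Return $A$ after a scan with no $\top$.
\end{algo}

\begin{lemma}\label{lem:trim}
A call to Trim adds at most $1$ to each load. Suppose its answers are accurate, its input set is $A$, its output is $A'$, and it deletes $k$ strict sets. Write $G(S)=G(f,h;S)$. Then:
\begin{enumerate}
\item $G(A'\cap p)\ge P[w\one_{A'\cap p}]$ for strict $p$, and $G(A'\cap p)\ge P[w\one_{A'\cap p}]-4\tau$ for lenient $p$.
\item $G(A')\ge G(A)-P[w\one_{A\setminus A'}]-4\eta\,\mu(A\setminus A')-4k\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=A\cap p$ at the time of a query. Then $|q|\le\one_S$ and $Pq=\eta\mu(S)+\frac12(P[w\one_S]-G(S))$. Accuracy gives
\begin{align*}
\bot\ &\Longrightarrow\ G(S)\ge P[w\one_S]-2(\tau+\theta),\\
\top\ &\Longrightarrow\ G(S)<P[w\one_S]+4\eta\mu(S)+2(\tau-\theta).
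\end{align*}
The first line, applied to the last scan, proves part 1 for the sets still on the list. The deleted sets are disjoint from $A'$, so part 1 holds for them too. The sets $S$ answered $\top$ partition $A\setminus A'$. This gives the load bound, and summing the second line over them gives part 2.
\end{proof}

\begin{theorem}\label{thm:exact}
There is a Step for which Algorithm~\ref{alg:outer} is $(\eps,0)$-valid with probability at least $1-\delta$, using $\tO((\log U+K)/\eps^2)$ examples.
\end{theorem}

\begin{proof}
Use one guard, with $\eta=\eps/32$ and $\tau=\eps/(32K)$. Step$(g,h)$ lists all protected groups as strict, computes $A'=\mathrm{Trim}(f,h,g,0)$, and applies $h$ on $A'$. There are at most $2/\eps$ calls. So the guard has load at most $2/\eps$, receives $O(K^2/\eps)$ queries, and needs $\tO(K/\eps^2)$ examples. By Lemma~\ref{lem:trim}, no call does positive harm to a protected group, and each lowers $L(f)$ by at least $3\eps/4-4\eta-4K\tau=\eps/2$.
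\end{proof}

The resulting model is a decision list with at most $2/\eps$ rules. Each rule tests membership in an accepted group minus a union of protected groups.

\subsection{Monotonicity with a Small Allowance}\label{sec:slack}

Marking the protected groups lenient removes the term $4K\tau$, and with it the linear dependence on $K$. However, harms of $4\tau$ could then add up over $2/\eps$ steps. We prevent this by partly undoing updates, on a dyadic schedule. We need two small tools.

The first tests for a gain proportional to mass. Given an instance of LocalHoldout$(\eta,\tau)$, a set $S$, a function with $|\phi|\le3/2$, and $\alpha\in[2\eta,1/4]$, let Test$(S,\phi,\alpha)$ be the query $(\frac12\one_S(\phi-2\alpha),2\tau)$. Its function is bounded by $\one_S$ in absolute value, so accuracy gives
\begin{equation}\label{eq:test}
\top\ \Longrightarrow\ P[\phi\one_S]>\alpha\mu(S)+2\tau,\qquad
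\bot\ \Longrightarrow\ P[\phi\one_S]\le3\alpha\mu(S)+6\tau.
\end{equation}

The second limits how often such tests succeed at one point. Give each $x$ a nondecreasing counter $\omega(x)$, its \emph{wear}, initially zero. \emph{Epoch $e$} is the current set $X_e=\{x:5e\le\omega(x)<5e+5\}$. We fix an integer $E\ge1$, add wear in amounts of at most $1$, and never add wear in epoch $E$. Hence $\omega\le6E$ always.

\begin{lemma}\label{lem:epoch}
Let $\psi:\cX\times\cY\to[0,2]$ and $\omega$ change by a sequence of moves. Each move changes $\psi$ only on a set $S$ lying within one epoch, and adds a constant $\alpha\in[0,1]$ to the wear on $S$. Suppose each move in an epoch below $E$ lowers $P\psi$ by at least $\alpha\mu(S)$. Then $\mu(X_E)\le2^{-E}$ at all times.
\end{lemma}

\begin{proof}
Let $M_e$ be the mass of the points that have reached epoch $e$. For $e<E$, add up the decreases in $P\psi$ over the moves made in epoch $e$. At each point, these changes in $\psi$ are consecutive and telescope to at most $2$. So the sum is at most $2M_e$. A point enters epoch $e$ with wear below $5e+1$, so it receives at least $4$ units from these moves before it leaves. The sum is therefore at least $4M_{e+1}$. Thus $M_{e+1}\le M_e/2$.
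\end{proof}

Now let $0<\gamma\le\eps$, and set
\begin{gather*}
d=\lceil\log_2(2/\eps)\rceil,\qquad E=\lceil\log_2(14d/\gamma)\rceil,\qquad
\beta=\frac{\eps}{16d^2},\qquad\alpha=\frac{\beta}{240d},\\
\eta=\frac{\alpha}{7E},\qquad\tau=\frac{\gamma}{84dE},\qquad
\sigma=6E\tau+2^{-E}\le\frac{\gamma}{7d}.
\end{gather*}
Identify the successive calls to Step with the leaves, from left to right, of a complete binary tree of depth $d$. Each internal node $v$ stores a set $W_v$, initially empty, of the points updated at leaves below it. All queries in the next algorithm go to a single guard, LocalHoldout$(\eta,\tau)$.

\begin{algo}[TreeStep$(g,h)$, at leaf $j$]\label{alg:tree}\mbox{}

\emph{Update.} Set $A=g$, and set $\nu_v=1$ for each of the $d$ ancestors $v$ of $j$. List the protected groups as lenient and $X_0,\dots,X_{E-1}$ as strict. Sets deleted from the list stay deleted during this update.
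\begin{enumerate}
\item Replace $A$ by $\mathrm{Trim}(f,h,A,w)$, where $w=\beta\sum_v\one_{\cX\setminus W_v}/\nu_v$, summed over the ancestors.
\item For each ancestor $v$ with $\nu_v>\eps$, ask $(-\one_{A\setminus W_v},-\nu_v/4)$. On $\top$, halve $\nu_v$ and return to line 1.
\item Apply $h$ on $A$, and add $A$ to $W_v$ for each ancestor $v$.
\end{enumerate}

\emph{Repairs.} Do the following for each internal node $v$ whose last leaf is $j$, from the lowest to the highest. Let $f^-$ be the working model just before the first leaf of $v$, and let $f^+$ be the present one. Set $B=\emptyset$ and $\phi=\Delta_{f^+,f^-}-3\alpha$.
\begin{enumerate}
\setcounter{enumi}{3}
\item For each protected $p$ and each $e<E$, run Test$(S,\phi,\alpha)$ with $S=p\cap X_e\cap(W_v\setminus B)$, and Test$(S,-\phi,\alpha)$ with $S=p\cap X_e\cap B$. On $\top$, \emph{flip} $S$: replace $B$ by its symmetric difference with $S$, add $\alpha$ to the wear on $S$, and restart this line. Abort if this repair has made more than $1/\tau$ flips.
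\item Apply $f^-$ on $B$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:slack}
With TreeStep, Algorithm~\ref{alg:outer} is $(\eps,\gamma)$-valid with probability at least $1-\delta$. The guard uses
\[
O\left(\frac1{\eps\gamma}\log^{10}\frac2\gamma\,\log\frac K{\gamma\delta}\right)
\]
examples.
\end{theorem}

The proof balances two effects. Repairs keep the harm to $p$ over a subtree proportional to the mass of $p$ that was updated in it. If that mass is large, then at some leaf $p$ made up a large share of the newly updated points. The margin forces $p$ to gain enough at that leaf to pay for the others.

\begin{proof}
\emph{Loads and sample size.} Each $\nu_v$ exceeds $\eps/2$ and takes at most $d$ values during an update. In particular $w\le2\beta d/\eps\le1/2$. Within an update, the sets removed by Trim are disjoint, and line 2 yields at most $d(d-1)$ answers $\top$. So all updates together contribute load at most $2d^2/\eps\le1/\alpha$. Since $\omega\le6E$, each point is flipped at most $6E/\alpha$ times. The total load is thus at most $7E/\alpha=1/\eta$. The number of queries is polynomial in $K$ and $1/\gamma$, and $1/(\eta\tau)=O(d^4E^2/(\eps\gamma))$. Theorem~\ref{thm:holdout} gives the stated size.

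\emph{Updates.} We have $\eta+\tau\le\eps/8$. So in line 2, the answer $\top$ implies $\mu(A\setminus W_v)\le\nu_v/2$, and $\bot$ implies $\mu(A\setminus W_v)\ge\nu_v/8$. As $A$ only shrinks, $\mu(A\setminus W_v)\le\nu_v$ throughout lines 1 and 2. Let $N_{v,j}$ and $\nu_{v,j}$ be the values of $A\setminus W_v$ and $\nu_v$ on reaching line 3 at leaf $j$. Then $\nu_{v,j}\le8\mu(N_{v,j})+\eps$. For fixed $v$, the sets $N_{v,j}$ partition the final $W_v$, and at most $2/\eps$ leaves are used. Hence
\begin{equation}\label{eq:nu}
\sum_{j\text{ below }v}\nu_{v,j}\le10.
\end{equation}
While $\nu_v$ keeps one value, Trim removes mass at most $\nu_v$ from $A\setminus W_v$. So the margin terms in part 2 of Lemma~\ref{lem:trim} total at most $\beta d^2=\eps/16$ over the update. The update therefore lowers $L(f)$ by at least $3\eps/4-\eps/16-4\eta-4E\tau\ge\eps/2$. By part 1, its gain on each $X_e$ with $e<E$ is nonnegative, and its harm to a protected group $p$ is at most
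\begin{equation}\label{eq:leaf}
4\tau-\beta\rho_j,\qquad\text{where}\quad\rho_j=\max_{v\text{ above }j}\frac{\mu(p\cap N_{v,j})}{\nu_{v,j}}.
\end{equation}

\emph{Repairs.} By \eqref{eq:test}, flipping $S$ raises $P[\phi\one_B]$ by more than $\alpha\mu(S)+2\tau$. This quantity starts at $0$ and is at most $1$. So the repair does not abort, and line 5 does not increase $L(f)$. This proves the progress required of Step, and with it (V1) and (V2).

Next we apply Lemma~\ref{lem:epoch}. Outside a repair, let $\psi(x,y)=\ell(f(x),y)$. During one, let $\psi(x,y)=\ell(f^+(x),y)-\phi(x,y)\one_B(x)$, which equals $\ell(f^-(x),y)+3\alpha$ on $B$. A flip is then a move of the required kind. An update splits by epoch into moves that add no wear and, below epoch $E$, do not raise $P\psi$. The same holds for line 5, which lowers $\psi$ by $3\alpha\one_B$. Thus $\mu(X_E)\le2^{-E}$.

Let $f^\circ$ be the model after the repair at $v$. The models $f^-$ and $f^+$ agree outside $W_v$. Sum the second implication of \eqref{eq:test} over $e<E$ in the last scan, and use $|\Delta_{f^+,f^-}|\le1$ on $X_E$. For every protected $p$, this gives
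\begin{align}
H_p(f^+,f^\circ)&=-P[\Delta_{f^+,f^-}\one_{p\cap B}]\le\sigma,\label{eq:repair}\\
H_p(f^-,f^\circ)&=P[\Delta_{f^+,f^-}\one_{p\cap(W_v\setminus B)}]\le6\alpha\mu(p\cap W_v)+\sigma.\label{eq:node}
\end{align}
In \eqref{eq:repair}, the term $3\alpha$ in $\phi$ cancels the term $3\alpha\mu(S)$ in \eqref{eq:test}.

\emph{Harm between two published models.} Let $f_s$ and $f_t$ be the working models after calls $i$ and $i'$ to TreeStep, where $0\le i<i'$. Let $p$ be protected from a time $s_0\le s$. Choose $j^*\in\{i+1,\dots,i'\}$ to maximize $\rho_j$, and write $\rho=\rho_{j^*}$.

Each of the leaf intervals $\{i+1,\dots,j^*-1\}$ and $\{j^*+1,\dots,i'\}$ splits into at most $2d$ maximal complete subtrees. The updates and repairs of a subtree are consecutive in time. If its root $v$ is internal, then by \eqref{eq:nu},
\[
\mu(p\cap W_v)=\sum_j\mu(p\cap N_{v,j})\le\rho\sum_j\nu_{v,j}\le10\rho.
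\]
By \eqref{eq:node}, the subtree as a whole harms $p$ by at most $60\alpha\rho+\sigma$. By \eqref{eq:leaf}, this bound also holds for a subtree consisting of one leaf.

The remaining operations between $f_s$ and $f_t$ are the update at $j^*$ and repairs at ancestors of leaf $i$ or of leaf $j^*$. There are at most $2d$ such repairs, and \eqref{eq:repair} applies to each. Since $240d\alpha=\beta$,
\[
H_p(f_s,f_t)\le(4\tau-\beta\rho)+4d(60\alpha\rho+\sigma)+2d\sigma\le7d\sigma\le\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K\le\eps/\gamma$, use Theorem~\ref{thm:exact}. Otherwise use Theorem~\ref{thm:slack}. In that case $1/\gamma<K/\eps$, so its logarithmic factors are absorbed by $\tO$.
\end{proof}

\subsection{Guarantees That Scale with Group Size}

Condition (V1) lets a program ignore every group of mass below $\eps$. The same tools give a variant that acts on groups of mass down to $\eps^2$. It publishes a model after every submission, so here $f_i$ is the model published after the $i$-th submission $(g_i,h_i)$.

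\begin{theorem}\label{thm:small}
Let $\eps,\delta\in(0,1/2]$. There is a deterministic algorithm using $\tO((\log U+K)/\eps^2)$ examples for which the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item For all $j\le i$ with $\mu(g_j)>0$ and all $h\in\{h_j,f_0,\dots,f_{i-1}\}$,
\[
L(f_i,g_j)\le L(h,g_j)+\frac{\eps}{\sqrt{\mu(g_j)}}.
\]
\item The overall loss never increases, and neither does the loss of a group once it is protected.
\end{enumerate}
\end{theorem}

We run Test at every scale $\alpha$. Although the total number of updates can be of order $\eps^{-2}$, each point takes part in only $\tO(1/\alpha)$ of those at scale $\alpha$.

\begin{proof}
Let $E=\lceil\log_2(4/\eps^2)\rceil$. For each power of two $\alpha\in(\eps/24,1/12]$, put
\[
\eta_\alpha=\frac{\alpha}{12E},\qquad\tau_\alpha=\frac{\eps^2}{288E\alpha}.
\]
Create a tester LocalHoldout$(\eta_\alpha,\tau_\alpha)$ and a guard LocalHoldout$(\eta_\alpha,\tau_\alpha/(4K))$ for each scale.

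After submission $i$, scan all pairs $(g_j,h)$ with $j\le i$ and $h\in\{h_j,f_0,\dots,f_{i-1}\}$, all $e<E$, and all scales $\alpha$. Run Test$(S,\Delta_{f,h},\alpha)$ on the tester for $\alpha$, with $S=g_j\cap X_e$. On $\top$, compute $\mathrm{Trim}(f,h,S,0)$ with the guard for $\alpha$ and all protected groups strict. Apply $h$ on the result, add $\alpha/2$ to the wear on all of $S$, and restart the scan. Abort if the number of updates exceeds $24E/\eps^2$. Publish $f$ after a scan with no $\top$.

Since $\omega\le6E$, both instances at scale $\alpha$ have load at most $12E/\alpha=1/\eta_\alpha$. Each tester receives $\mathrm{poly}(U,1/\eps)$ queries, and each guard receives $\mathrm{poly}(K,1/\eps)$. There are $O(E)$ scales, and $1/(\eta_\alpha\tau_\alpha)=O(E^2/\eps^2)$. Theorem~\ref{thm:holdout} gives the sample size.

By \eqref{eq:test} and Lemma~\ref{lem:trim}, an update does no positive harm to a protected group, and it lowers $L(f)$ by at least
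\[
\alpha\mu(S)+2\tau_\alpha-4\eta_\alpha\mu(S)-\tau_\alpha\ge\tfrac\alpha2\mu(S)+\tau_\alpha.
\]
As $\tau_\alpha\ge\eps^2/(24E)$, the algorithm does not abort, and part 2 follows. Lemma~\ref{lem:epoch}, with $\psi(x,y)=\ell(f(x),y)$, gives $\mu(X_E)\le\eps^2/4$.

For part 1, write $\mu=\mu(g_j)$. We must show that $G(f_i,h;g_j)\le\eps\sqrt\mu$. If $\mu<\eps^2$, this holds because the gain is at most $\mu$. Otherwise some scale satisfies $\eps/(24\sqrt\mu)<\alpha\le\eps/(12\sqrt\mu)$. Summing \eqref{eq:test} over the epochs in the last scan gives
\[
G(f_i,h;g_j)\le3\alpha\mu+6E\tau_\alpha+\frac{\eps^2}4\le\Bigl(\frac14+\frac12+\frac14\Bigr)\eps\sqrt\mu.\qedhere
\]
\end{proof}

For constant $K$ and $\delta$, the error in part 1 is $\sqrt{\log(2U)/(n\mu(g_j))}$ times a polylogarithm of $n$. The corresponding error in \cite{GKR} is about $(\log U/n)^{1/3}/\mu(g_j)$.

\section{A Matching Lower Bound}\label{sec:lower}

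\begin{theorem}\label{thm:lower}
Let $\eps\le1/400$, $\gamma\in[0,\eps]$, $K\ge1$ and $U\ge3/\eps$. Consider binary labels with the zero-one loss. Suppose a possibly randomized program is $(\eps,\gamma)$-valid with probability at least $0.99$, for every distribution on a finite domain and all participants. Then
\[
n=\Omega\left(\frac{\log U+\min\{K,\eps/\gamma\}}{\eps^2}\right).
\]
If the program is only required to handle the standard policy, the bound holds with $K=1/\eps$.
\end{theorem}

The participants offer a model that is better overall but wrong on a random quarter of the protected groups. The program must realize most of the gain, and needs data to avoid the wrong groups. It might try to offset harm with gains held back from earlier submissions, so the participants first force it to use those up.

\begin{proof}
We prove the two terms separately, with $f_0\equiv0$.

\emph{The first term.} Let $x$ be uniform on $\{0,1\}^U$. Let $y=x_I$ with probability $1/2+\eps$, for a uniformly random index $I$. Submit the models $x\mapsto x_i$ in order, each with group $\cX$. The gain over $f_0$ is $\eps$ for $i=I$ and $0$ otherwise. So in a valid run the first accepted index is $I$. Each example has relative entropy at most $4\eps^2$ from the uniform distribution. Fano's inequality gives $4n\eps^2\ge0.99\ln U-\ln2$.

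\emph{The second term: construction.} Let $k=\lfloor\min\{K,\eps/\gamma\}\rfloor$, with $1/(8\eps)$ in place of $K$ for the standard policy. Let $\kappa=100\eps\le1/4$. For each $j\le k$, the domain contains a point $x_j$ of mass $1/(2k)$ and a cell $C_j$ of $N$ equally likely points, also of total mass $1/(2k)$. Each point of a cell has a fixed label, drawn independently and uniformly. The label of $x_j$ equals $s_j$ with probability $1/2+\kappa$, where $s$ is uniform on $\{0,1\}^k$. Call a model \emph{wrong at $j$} if it does not predict $s_j$ at $x_j$; this adds $\kappa/k$ to its loss. Obtain $\tilde s$ from $s$ by flipping each bit independently with probability $1/4$. The participants act in three phases.
\begin{enumerate}
\item They protect the groups $p_j=C_j\cup\{x_j\}$. Under the standard policy, they do this by submitting each $p_j$ in turn, with a model that is correct on $C_j$ and equals the current model elsewhere.
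\item They submit $\bigcup_jC_j$, with the model that is correct there and $0$ elsewhere, until it is rejected. Let $f$ be the model then current.
\item They submit $\{x_1,\dots,x_k\}$, with the model that predicts $\tilde s_j$ at $x_j$ and $0$ elsewhere, until it is rejected. Let $f'$ be the model then current.
\end{enumerate}
If the run ends early, use its last model for any of $f,f'$ not yet defined.

In phase 1 under the standard policy, the model current when $p_j$ is submitted is independent of the labels of the unsampled points of $C_j$. By Hoeffding's inequality, if $N$ is large enough, then with probability at least $0.99$ it errs on at least a quarter of $C_j$, for every $j$. Each of these submissions then has gain at least $1/(8k)\ge\eps$, so a valid run accepts it. Such a run needs at most $2/\eps+2\le U$ submissions. Thus under either policy, with probability at least $0.98$, the run is valid, all $p_j$ are protected, and all phases finish. Call such a run \emph{good}.

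\emph{Consequences of validity.} Let $F$ be the set of $j$ at which $f$ is wrong and $f'$ is not. Let $B$ be the set of $j$ at which $f'$ is wrong and $f$ is not. Let $\lambda_j$ be the mass of the errors of $f$ in $C_j$. In a good run, the rejection in phase 2 gives $\sum_j\lambda_j<\eps$. For $j\in B$, condition (V3) gives $\kappa/k-\lambda_j\le H_{p_j}(f,f')\le\gamma$. Summing, $|B|\kappa/k\le\eps+k\gamma\le2\eps$, so $|B|\le k/50$. The rejection in phase 3 shows that $f'$ is wrong at fewer than $k/100$ more indices than $\tilde s$. Allowing for the runs that are not good,
\begin{equation}\label{eq:validity}
\E|B|\le0.04k,\qquad\E\,|\{j:f'\text{ is wrong at }j\}|\le0.28k.
\end{equation}

\emph{Consequences of limited data.} Fix the cell labels, and flip one bit $s_j$. The relative entropy between Bernoulli$(1/2+\kappa)$ and Bernoulli$(1/2-\kappa)$ is at most $16\kappa^2$. By Pinsker's inequality, the law of the holdout changes by at most $\zeta=2\kappa\sqrt{n/k}$ in total variation.

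The model $f$ is a function of the holdout, the cell labels and the program's coins. So it is wrong at $j$ with probability at least $(1-\zeta)/2$. With \eqref{eq:validity}, this gives $\E|F|\ge(0.22-\zeta/2)k$.

The pair $(f,f')$ is a function of the same data together with $\tilde s$. Let $s'$ be $s$ with bit $j$ flipped. The values of $(f(x_j),f'(x_j))$ that put $j$ in $F$ under $s$ put it in $B$ under $s'$. Hence
\[
\Pr[j\in B\mid s',\tilde s]\ge\Pr[j\in F\mid s,\tilde s]-\zeta.
\]
The prior probability of $(s',\tilde s)$ is at least a third of that of $(s,\tilde s)$. Summing over $s$, $\tilde s$ and $j$ gives
\[
0.04k\ge\E|B|\ge\tfrac13\bigl(\E|F|-\zeta k\bigr)\ge\tfrac13(0.22-1.5\zeta)k.
\]
Therefore $\zeta\ge1/15$, and $n\ge k/(900\kappa^2)=\Omega(k/\eps^2)$.
\end{proof}

\end{document}
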